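# DECOUPLING INFINITE SUMS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luc and Volle dualize the minimization of $\sum_i f_i(x)$ through the perturbation $F(x,y)=\sum_i f_i(x+y_i)$. The space $W$ of perturbations $y$ is defined so that this sum converges when the $f_i$ are linear. We ask whether it converges when they are convex. Let the $f_i$ be lower semicontinuous convex functions on a Banach space $X$, summable at each point of an open convex set $U$. Then $F$ is norm continuous at $(x,0)$ for all $x\in U$. In a dual space $X=Y^*$, all such sums converge at all $y\in W$ whose terms stay uniformly inside $U$ if and only if $Y$ does not contain $\ell^1$. For nonnegative $f_i$, consider the ratio of $\sum_i f_i(y_i)$ to the supremum of $\sum_i f_i$ on the unit neighborhood of $\operatorname{co}\{y_i\}$. It is at most 3 when $\|y\|_W<1$. For any $L>1$, it is bounded over $\|y\|_W<L$ if and only if $X$ has nontrivial type. In an infinite-dimensional Hilbert space the best bound has exact order $Le^{L^2/2}$. When $U=X$ and $X$ is, for instance, reflexive, we deduce strong duality for every perturbation of a problem with finite value.

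**Key words.** summable family of convex functions, perturbation function, Mackey continuity, stability, Rademacher type, spaces not containing $\ell^1$

**AMS subject classifications.** 90C46, 49N15, 46B07, 46B20

## 1. Introduction

Let $X$ be a real Banach space, let $\bar x^*\in X^*$, and let $f_i$, $i\in I$, be convex functions on $X$ with sum $f$. Our subject is the family of problems

$$(P_y)\qquad \inf\ \sum_{i\in I}f_i(x+y_i)-\langle\bar x^*,x\rangle\quad\text{s.t. } x\in X,$$

in which each term has its own shift $y_i\in X$. Subdifferential calculus and Fenchel duality for the unshifted problem were developed by Zheng [21], Li and Ng [10], and Vallée and Zălinescu [18]. Luc and Volle [11] derived its dual from the perturbation function

$$F(x,y)=\sum_{i\in I}f_i(x+y_i),\qquad (x,y)\in X\times W.$$

Their multipliers form the space $\widehat W$ of weakly* summable families in $X^*$. The space $W$ consists of the families $y$ such that $\sum_i|\langle a_i,y_i\rangle|<+\infty$ for every $a\in\widehat W$.

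Membership in $W$ is thus tested on linear functions only, whereas $F$ evaluates convex ones. This suggests a question.

*If a family of points preserves the convergence of every sum of linear functions, does it preserve the convergence of every sum of convex functions?*

The question does not arise in [11], where $F$ is set equal to $+\infty$ if the sum does not exist and the general regularity conditions are of closedness type. It must be answered, however, before the continuity criterion of perturbational duality can be applied to $F$, or the multipliers can be read as sensitivities of the optimal value.

For $X=\mathbb R^n$, the space $W$ consists of all bounded families. For countable $I$ a positive answer is then contained in Rockafellar's theorem on integral functionals over $L^\infty$ [15]. In infinite dimensions bounded families already fail the linear test. Accordingly, Correa, Hantoute, and Pérez-Aros [3, Theorem 3] impose boundedness of the decoupled functional on an $L^\infty$ ball as an additional hypothesis. Hantoute, Kruger, and López [6] decouple finitely many terms at a time. The linear theory is well understood: for $I=\mathbb N$ the elements of $W$ are the $(1,1)$-summing sequences, which Arregui and Blasco [1] describe through integral operators. We know of no earlier result on the convergence of convex sums along such sequences.

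We show that the answer is positive for small perturbations in every Banach space (Theorem 3.2). For large perturbations it depends on the geometry of $X$. Uniform estimates beyond a sharp threshold hold exactly in spaces of nontrivial type (Theorem 3.6), and we determine their optimal order in Hilbert space (Theorem 3.7). If only convergence is required, for sums on arbitrary open convex sets, the answer in a dual space is positive exactly when the predual does not contain $\ell^1$ (Theorem 4.4). For spaces that are not duals we give a sufficient condition and a necessary condition for convergence, but no characterization. Example 4.5 shows that there can be none in terms of forbidden subspaces.

Section 2 collects the facts about $W$ and the classical results that we need. Section 3 treats continuity and uniform estimates, and section 4 treats convergence. In section 5 we apply the results to everywhere finite sums, obtaining Mackey continuity of the value function and stability of all the problems $(P_y)$.

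## 2. Preliminaries

We write $B$ for the closed unit ball of $X\neq\{0\}$ and $t^+=\max\{t,0\}$. A space *contains* another if it has a subspace isomorphic to it. The symbols $r_k$ denote independent random signs. Finite probability spaces are assumed to have no null points.

**A. The space $W$.** A family $a=(a_i)_i\subset X^*$ belongs to $\widehat W$ if and only if $\sum_i|\langle a_i,x\rangle|<+\infty$ for all $x\in X$. Set

$$\|a\|_{\widehat W}=\sup_{x\in B}\sum_{i\in I}|\langle a_i,x\rangle|,\qquad \|y\|_W=\sup_{\|a\|_{\widehat W}\le1}\sum_{i\in I}|\langle a_i,y_i\rangle|,$$

and $\langle a,y\rangle=\sum_i\langle a_i,y_i\rangle$. By the uniform boundedness principle, $\widehat W$ is a Banach space, and $y\in W$ if and only if $\|y\|_W<+\infty$. The definition gives three facts.

- (A1) $\|y\|_W$ is the supremum of the norms of the finite subfamilies of $y$. The constant family $(x)_i$ has norm $\|x\|$.
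- (A2) $\|(Sy_i)_i\|_W\le\|S\|\,\|y\|_W$ for every bounded operator $S$ from $X$ to a Banach space.
- (A3) If $Z$ is a random vector on a finite probability space, $\|Z\|\le L$, and the $g_i$ are random variables with $|g_i|\le1$, then $\|(\mathbb E[g_iZ])_i\|_W\le L$.

Taking $Z(\omega)=1_{\{\omega\}}/\mathbb P(\omega)$ in (A3), we see that $(r_1,\dots,r_n)$ has $W$-norm at most 1 in $L^1(\{\pm1\}^n)$. The next lemma is a converse of (A3). It is a finite form of the representation in [1].

**Lemma 2.1.** *Let $I$ be finite and $\|y\|_W<L$. On some finite probability space there are a symmetric random vector $Z$ with $\|Z\|\le L$ and signs $s_i$, not necessarily independent, such that $\mathbb P(s_i=1)=1/2$ and*

$$y_i=\mathbb E[s_iZ]=\mathbb E[Z\mid s_i=1],\qquad i\in I.$$

*Proof.* Let $K\subset X^I$ be the convex hull of the families $(s_iz)_i$ with $s\in\{\pm1\}^I$ and $z\in B$. It contains every family whose only nonzero term lies in $B$, so it is a symmetric convex neighborhood of zero. Its support function is $\|\cdot\|_{\widehat W}$. By the bipolar theorem its closure is the unit ball of $W$, and hence $K$ contains the open unit ball.

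Writing $y/L$ as a convex combination gives $y_i=\mathbb E[s_iZ]$. Now multiply $Z$ and all the $s_i$ by one further independent random sign. Then $Z$ and the $s_i$ are symmetric, and $\mathbb E[Z\mid s_i=1]=\mathbb E[(1+s_i)Z]=y_i$. □

**B. Summable families of convex functions.** We shall refer to the following assumption.

*Hypothesis* (H). The functions $f_i:X\to\mathbb R\cup\{+\infty\}$ are convex and lower semicontinuous, $U\subset X$ is nonempty, open, and convex, and $(f_i(x))_i$ is a summable family of real numbers for every $x\in U$.

A proper lower semicontinuous convex function on a Banach space is continuous and subdifferentiable in the interior of its domain [20]. This permits the usual reduction to nonnegative terms (compare [11, Lemma 5.1] and [18]).

**Lemma 2.2.** *Under* (H), *let $\bar x\in U$, $b_i\in\partial f_i(\bar x)$, and $h_i=f_i-f_i(\bar x)-\langle b_i,\cdot-\bar x\rangle\ge0$. Then $b\in\widehat W$, the function $h=\sum_ih_i$ is finite and continuous on $U$, and*

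$$F(\bar x,y)=f(\bar x)+\langle b,y\rangle+\sum_{i\in I}h_i(\bar x+y_i)\qquad\text{for all }y\in W.\tag{2.1}$$

*Proof.* If $\bar x\pm u\in U$, then $|\langle b_i,u\rangle|\le\max_\pm f_i(\bar x\pm u)-f_i(\bar x)$, and the right-hand side is summable. Hence $b\in\widehat W$, and (2.1) follows. The function $h$ is convex, lower semicontinuous, and finite on $U$, so it is continuous there. □

Since $F(x,y)=F(\bar x,y+(x-\bar x)_i)$, it follows that $F$ is a well-defined proper convex function. The next lemma will supply counterexamples.

**Lemma 2.3.** *Let $\alpha,\beta\ge0$ with $\alpha+\beta<1$. Suppose that $y_i\in X$ and $a_i\in X^*$ satisfy*

$$\langle a_i,y_i\rangle=1,\qquad\langle a_i,y_j\rangle\le\alpha\quad(j\ne i),\qquad\|a_i\|\le\beta.$$

*Then the functions $h_i=(\langle a_i,\cdot\rangle-\alpha-\beta)^+$ satisfy $h_i(y_i)=1-\alpha-\beta$, and $\sum_ih_i\le1-\alpha$ on $\operatorname{co}\{y_i:i\in I\}+B$.*

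*Proof.* If $x\in\sum_j\lambda_jy_j+B$ with convex coefficients $\lambda_j$, then $\langle a_i,x\rangle\le\alpha+(1-\alpha)\lambda_i+\beta$. Thus $h_i(x)\le(1-\alpha)\lambda_i$. □

**C. Probability and geometry of Banach spaces.** The space $X$ has *type* $p\in[1,2]$ with constant $\kappa$ if $\mathbb E\|\sum_kr_kz_k\|\le\kappa(\sum_k\|z_k\|^p)^{1/p}$ for all finite families $(z_k)$. Let $p_X$ be the supremum of the types of $X$. The type is *nontrivial* if $p_X>1$, as it is in finite dimensions. We denote the standard normal density by $\varphi$.

- (C1) $\mathbb E|\sum_kc_kr_k|\ge2^{-1/2}(\sum_kc_k^2)^{1/2}$ for real numbers $c_k$ [17].
- (C2) If $\sum_kc_k^2\le1$ and $t>0$, then $\mathbb P(\sum_kc_kr_k\ge t)$ is at most $e^{-t^2/2}$ [7] and at most $c_0\int_t^\infty\varphi$, where $c_0=2e^3/9$ [13].
- (C3) A standard Gaussian measure $\nu$ on a Euclidean space satisfies $\nu(K\cap K')\ge\nu(K)\nu(K')$ if $K$ is a symmetric closed convex set and $K'$ is a symmetric slab. This is the Khatri–Šidák inequality [9].
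- (C4) If $X$ is infinite dimensional, $n\ge1$, and $0<\theta<1$, there are $e_1,\dots,e_n\in X$ with $\|e_k\|<1$ and $\|\sum_kc_ke_k\|\ge\theta(\sum_k|c_k|^{p_X})^{1/p_X}$ for all real $c_k$ [12].
- (C5) If $X$ does not contain $\ell^1$, every infinite-dimensional closed subspace of $X^*$ contains a normalized weakly* null sequence [5].

## 3. Continuity and uniform estimates

Our upper bounds rest on one principle. We write each $y_i$ as the barycenter of a probability measure, with all these measures dominated by a single finite measure, and apply Jensen's inequality. In $\mathbb R^n$, sets of such barycenters are the metronoids of Huang and Slomka [8], who estimate the required mass in terms of the dimension. Their Remark 2.6 is a geometric counterpart of the first lemma.

**Lemma 3.1.** *Let $h_i:X\to[0,+\infty]$ be convex, $h=\sum_ih_i$, $x\in X$, and $\|y\|_W<r$. Then*

$$\sum_{i\in I}h_i(x+y_i)\le\sup_{\|z\|<r}\big(h(x+z)+h(x-z)\big).$$

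*Proof.* We may assume that $I$ is finite. Apply Lemma 2.1 with $\|y\|_W<L<r$. Then

$$h_i(x+y_i)\le\mathbb E[h_i(x+Z)\mid s_i=1]\le2\,\mathbb E h_i(x+Z).$$

Sum over $i$ and use the symmetry of $Z$. □

**Theorem 3.2.** *Under* (H), *let $x\in U$ and $b_i\in\partial f_i(x)$. If $\|y\|_W<r$, then*

$$0\le F(x,y)-f(x)-\langle b,y\rangle\le\sup_{\|z\|<r}\big(f(x+z)+f(x-z)-2f(x)\big).\tag{3.1}$$

*This has the following consequences.*

(i) *$F$ is finite and norm continuous near $(x,0)$. It is Fréchet differentiable at $(x,0)$ if and only if $f$ is Fréchet differentiable at $x$.*

(ii) *If $U=X$ and $f$ is bounded on bounded sets, then $F$ is bounded on bounded subsets of $X\times W$.*

*Proof.* Take $\bar x=x$ in Lemma 2.2. Then $h(x+z)+h(x-z)=f(x+z)+f(x-z)-2f(x)$, so (3.1) follows from (2.1) and Lemma 3.1.

The right-hand side of (3.1) is finite for small $r$. It is $o(r)$ if $f$ is Fréchet differentiable at $x$, and it is finite for all $r$ in case (ii). The assertions now follow from the convexity of $F$, the identities $F(x',y)=F(x,y+(x'-x)_i)$ and $F(\cdot,0)=f$, and (A1). □

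The theorem cannot be extended to any direction outside $W$. Indeed, if $y\notin W$, some summable family of linear functions is not summable at $ty$ for any $t\neq0$. Thus, for small perturbations, the linear test and the convex test select the same families. Part (i) also strengthens, in the present setting, [18, Corollary 11(ii)], which gives the Fréchet differentiability of each $f_i$ separately.

We now turn to families of large $W$-norm.

**Definition 3.3.** Put $N_y=\operatorname{co}\{y_i:i\in I\}+B$. For $L>0$, let $\gamma_X(L)\in[0,+\infty]$ be the supremum of $\sum_ih_i(y_i)$ over all finite sets $I$, all $y$ with $\|y\|_W<L$, and all convex $h_i:X\to[0,+\infty]$ such that $\sum_ih_i\le1$ on $N_y$.

By (A1), allowing infinite index sets does not change this supremum.

**Lemma 3.4.** *Every Banach space satisfies $\gamma_X(1)\le3$.*

*Proof.* Let $y$ and $h_i$ be as in Definition 3.3, and apply Lemma 2.1 with $L=1$. Let $\bar s$ be the element of least $L^2$ norm in $\operatorname{co}\{s_i\}$. Put $g_i=s_i-\bar s$ and $\bar y=\mathbb E[\bar sZ]\in\operatorname{co}\{y_i\}$. Minimality gives $\mathbb E[g_i\bar s]\ge0$. Hence $\mathbb Eg_i^2\le\mathbb Es_i^2=1$, and so $\mathbb E|g_i|\le1$. Therefore

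$$y_i=(1-\mathbb E|g_i|)\,\bar y+\mathbb E\big[g_i^+(\bar y+Z)+(-g_i)^+(\bar y-Z)\big]$$

is a convex combination of points of $N_y$. Since $g_i^+\le1-\bar s$ and $(-g_i)^+\le1+\bar s$,

$$h_i(y_i)\le h_i(\bar y)+\mathbb E\big[(1-\bar s)h_i(\bar y+Z)+(1+\bar s)h_i(\bar y-Z)\big].$$

The sum of the right-hand sides is at most 3. □

For larger $L$ we average independent copies of $Z$, as in Maurey's empirical method [14]. The averages must be truncated so that they remain in $N_y$, and truncation moves their means. The main point is that this error is small in the norm of $W$, so that Lemma 3.1 can absorb it.

**Lemma 3.5.** *Let $t_n=\sup\{\mathbb E\|\frac1n\sum_{k=1}^nr_kz_k\|:z_k\in B\}$. If $8Lt_n<1$, then $\gamma_X(L)\le2^{n+2}$.*

*Proof.* Let $y$ and $h_i$ be as in Definition 3.3, and take $(\Omega,\mathbb P)$, $Z$, and $s_i$ from Lemma 2.1. On $\Omega^n$ put $V=\frac1n\sum_kZ(\omega_k)$. Let $\mathbb E_i$ be the expectation for the measure $\mathbb P(\cdot\mid s_i=1)^{\otimes n}$, which is at most $2^n\mathbb P^{\otimes n}$. Symmetrization gives $\mathbb E_i\|V-y_i\|\le2Lt_n<1/4$. Hence

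$$\chi_i=(1-2\|V-y_i\|)^+\qquad\text{satisfies}\qquad m_i:=\mathbb E_i\chi_i\ge1/2.$$

Let $\psi_i(\omega)=\mathbb E_i[\chi_i(\omega,\omega_2,\dots,\omega_n)]$. Changing the first coordinate changes $V$ by at most $2L/n$, so $|\psi_i-m_i|\le4L/n$. Since $\chi_i$ is symmetric in the coordinates,

$$d_i:=y_i-\frac{\mathbb E_i[\chi_iV]}{m_i}=y_i-\frac{\mathbb E_i[\chi_iZ(\omega_1)]}{m_i}=\mathbb E\Big[(1+s_i)\Big(1-\frac{\psi_i}{m_i}\Big)Z\Big].$$

By (A3), $\|d\|_W\le16L^2/n$. By (C1), $1/n\le2t_n^2$, and therefore $\|d\|_W<1/2$.

Let $\Omega_0\subset\Omega^n$ be the event that $\|V-y_j\|\le1/2$ for some $j$. Every $\chi_i$ vanishes outside $\Omega_0$. From $y_i=\mathbb E_i[\chi_i(V+d_i)]/m_i$ we obtain

$$h_i(y_i)\le2^{n+1}\int_{\Omega_0}h_i(V+d_i)\,d\mathbb P^{\otimes n}.$$

On $\Omega_0$ we have $V+\frac12B\subset N_y$, so Lemma 3.1 gives $\sum_ih_i(V+d_i)\le2$. Summing over $i$ completes the proof. □

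**Theorem 3.6.** *Let $X$ be a Banach space.*

(i) *If $L\le1$, then $\gamma_X(L)\le3$.*

(ii) *If $p_X=1$, then $\gamma_X(L)=+\infty$ for every $L>1$.*

(iii) *If $X$ has type $p>1$ with constant $\kappa$, then $\log_2\gamma_X(L)\le(8\kappa L)^{p/(p-1)}+3$ for every $L>0$.*

(iv) *If $X$ is infinite dimensional and $p_X>1$, then*

$$\lim_{L\to\infty}\frac{\log\log\gamma_X(L)}{\log L}=\frac{p_X}{p_X-1}.$$

*Proof.* Part (i) follows from Lemma 3.4. For (iii), note that $t_n\le\kappa n^{1/p-1}$, and apply Lemma 3.5 with $n=\lfloor(8\kappa L)^{p/(p-1)}\rfloor+1$.

For the lower bounds, take $e_1,\dots,e_n$ from (C4), and let $q$ be the exponent conjugate to $p_X$. For $\sigma\in\{\pm1\}^n$ put $y_\sigma=\frac Ln\sum_k\sigma_ke_k$. This family has $W$-norm less than $L$ by (A3). Let $a_\sigma\in X^*$ be a norm-preserving extension of the functional $\sum_kc_ke_k\mapsto\frac1L\sum_k\sigma_kc_k$. Then

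$$\|a_\sigma\|\le\frac{n^{1/q}}{\theta L},\qquad\langle a_\sigma,y_{\sigma'}\rangle=\frac{\sigma\cdot\sigma'}n.$$

Suppose that $p_X=1$ and $L>1$. Choose $\theta>1/L$, let $n$ be a power of 2, and let $\sigma$ run over the rows of a Hadamard matrix. Lemma 2.3 with $\alpha=0$ and $\beta=1/(\theta L)$ gives $\gamma_X(L)\ge n(1-\beta)$. Letting $n\to\infty$ proves (ii).

Suppose that $p_X>1$ and $L\ge8$. Choose $\theta=1/2$ and $n=\lfloor(L/8)^q\rfloor$. Let $\Gamma$ be a maximal set of sign vectors with pairwise scalar products at most $n/2$. Every sign vector has scalar product greater than $n/2$ with some member of $\Gamma$, so $|\Gamma|\ge e^{n/8}$ by (C2). Lemma 2.3 with $\alpha=1/2$ and $\beta=1/4$ gives $\gamma_X(L)\ge\frac12e^{n/8}$. Together with (iii), applied to all $p\in(1,p_X)$, this proves (iv). □

In Hilbert space, Gaussian noise can be truncated symmetrically, so that the means do not move. This determines $\gamma_X$ up to an absolute factor.

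**Theorem 3.7.** *If $X$ is an infinite-dimensional Hilbert space and $L\ge1$, then*

$$\tfrac1{24}\,Le^{L^2/2}\le\gamma_X(L)\le340\,Le^{L^2/2}.$$

*Proof.* Let $y$ and $h_i$ be as in Definition 3.3, and apply Lemma 2.1. Define $M:L^2(\Omega)\to X$ by $Mg=\mathbb E[gZ]/L$. Its squared Hilbert–Schmidt norm is $\mathbb E\|Z\|^2/L^2\le1$. Moreover, $y_i=Mu_i$, where $u_i=Ls_i$ has norm $L$. Let $\nu$ be the standard Gaussian measure on the Euclidean space $L^2(\Omega)$, and put $K=\{g:\|Mg\|\le1\}$.

We first show that $\nu(K)\ge1/60$. Under $\nu$ we have $\|Mg\|^2=\sum_k\lambda_k\zeta_k^2$, where the $\zeta_k$ are independent standard normal variables, $\lambda_k\ge0$, and $\sum_k\lambda_k\le1$. We may assume that $M\ne0$. The variable $\xi=\sum_k\lambda_k(1-\zeta_k^2)$ has mean zero. Since $\mathbb E(1-\zeta_k^2)^2=2$ and $\mathbb E(1-\zeta_k^2)^4=60$, it satisfies $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. Hölder's inequality then gives $(\mathbb E|\xi|)^2\ge\mathbb E\xi^2/15$. Consequently,

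$$\nu(K)\ge\mathbb P(\xi>0)\ge\frac{(\mathbb E\xi^+)^2}{\mathbb E\xi^2}\ge\frac1{60}.$$

Put $K_i=K\cap\{g:|\langle g,u_i\rangle|\le1\}$. By (C3),

$$\nu(K_i)\ge\frac{2\varphi(1)}{60L}\ge\frac1{125L}.$$

As $K_i$ is symmetric, convexity and the substitution $w=u_i+g$ give

$$\nu(K_i)\,h_i(y_i)\le\int_{K_i}h_i(y_i+Mg)\,d\nu(g)=\int_{u_i+K_i}h_i(Mw)\,e^{\langle w,u_i\rangle-L^2/2}\,d\nu(w).$$

On $u_i+K_i$ we have $\langle w,u_i\rangle\le L^2+1$ and $Mw\in N_y$. Hence

$$\sum_ih_i(y_i)\le125L\,e^{1+L^2/2}\int_{M^{-1}(N_y)}\sum_ih_i(Mw)\,d\nu(w)\le340\,Le^{L^2/2}.$$

For the lower bound, let $e_1,\dots,e_n$ be orthonormal and let $0<t<\ell<L$. For $\sigma\in\{\pm1\}^n$ put

$$y_\sigma=\frac\ell n\sum_k\sigma_ke_k,\qquad h_\sigma(x)=\Big(\frac1R\sum_k\sigma_k\langle x,e_k\rangle-t\Big)^+,\qquad R=1+\frac\ell{\sqrt n}.$$

Then $\|y\|_W\le\ell$, $N_y\subset RB$, and $h_\sigma(y_\sigma)=(\ell/R-t)^+$. For $x\in RB$, (C2) and the bound $\int_s^\infty\varphi\le\varphi(s)/s$ give

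$$2^{-n}\sum_\sigma h_\sigma(x)\le c_0\int_t^\infty\frac{\varphi(s)}s\,ds\le c_0\frac{\varphi(t)}{t^2}.$$

Letting $n\to\infty$ and $\ell\to L$, we obtain $\gamma_X(L)\ge(L-t)t^2/(c_0\varphi(t))$. Take $t=L-1/(2L)$, so that $t\ge L/2$ and $t^2\ge L^2-1$. Then

$$\gamma_X(L)\ge\frac{\sqrt{2\pi}}{8c_0\sqrt e}\,Le^{L^2/2}\ge\frac1{24}Le^{L^2/2}.\qquad\square$$

## 4. Convergence under arbitrary perturbations

We now ask only for convergence, with no uniformity in $y$ and no boundedness assumption on $f$.

**Definition 4.1.** A Banach space $X$ has the *decoupling property* if, whenever (H) holds, the family $(f_i(y_i))_i$ is summable for every $y\in W$ such that $\{y_i:i\in I\}+\epsilon B\subset U$ for some $\epsilon>0$.

We write $\operatorname{osc}(g;E)$ for the difference between the essential supremum and the essential infimum of $g$ on $E$. The next lemma is known in substance from the theory of sets of small oscillation [4]. We prove the form we need by the argument of van Handel [19, section 2], which produces an independent sequence in the sense of Rosenthal [16].

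**Lemma 4.2.** *Let $Y$ be a Banach space not containing $\ell^1$, let $\mu$ be a probability measure, and let $S:Y\to L^\infty(\mu)$ be a bounded operator. For every $\delta>0$ there is a finite partition $\pi$ into sets of positive measure such that*

$$\sum_{E\in\pi}\mu(E)\operatorname{osc}(Su;E)\le\delta\qquad\text{whenever }\|u\|\le1.$$

*Proof.* Assume that $S\ne0$, and fix $\alpha<\beta$. Say that $u$ *splits* a set $E$ if both $E\cap\{Su<\alpha\}$ and $E\cap\{Su>\beta\}$ have positive measure. Let $\Delta_\pi(u)$ be the union of the cells of $\pi$ that $u$ splits. This set decreases when $\pi$ is refined. We claim that

$$\inf_\pi\sup_{\|u\|\le1}\mu(\Delta_\pi(u))=0.\tag{4.1}$$

Otherwise we can choose $u_\pi$ in the unit ball with $\inf_\pi\mu(\Delta_\pi(u_\pi))>0$. Directed by refinement, the indicators of these sets have a weak cluster point $\phi$ in $L^2(\mu)$, and $\mu(\phi>0)>0$. Let $E_1,\dots,E_k$ be subsets of $\{\phi>0\}$ of positive measure. Since $\int_{E_j}\phi\,d\mu>0$, there is a partition $\pi$ such that each $E_j$ is a union of cells and meets $\Delta_\pi(u_\pi)$ in positive measure. Then $u_\pi$ splits all the $E_j$.

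By induction we obtain a sequence $(u_n)$ in the unit ball such that every finite intersection of sets $\{Su_n<\alpha\}$ or $\{Su_n>\beta\}$, with distinct indices, has positive measure. Comparing two opposite intersections gives

$$2\|S\|\,\Big\|\sum_nc_nu_n\Big\|\ge(\beta-\alpha)\sum_n|c_n|$$

for finitely supported $(c_n)$. So $Y$ contains $\ell^1$, a contradiction. This proves (4.1).

Apply (4.1) to the finitely many pairs of consecutive multiples of $\delta/4$ in $[-\|S\|,\|S\|]$. A common refinement $\pi$ can be chosen so that, for each $u$ in the unit ball, the cells split for at least one pair have total measure at most $\delta/(4\|S\|)$. On these cells the oscillation is at most $2\|S\|$. On every other cell of positive measure it is at most $\delta/2$. This gives the estimate, and null cells can be merged with any other cell. □

**Lemma 4.3.** *Let $X=Y^*$, where $Y$ does not contain $\ell^1$. Let $y\in W$ and $A=\{y_i:i\in I\}$. Then $A$ is relatively norm compact. Moreover, for every $\epsilon>0$ there is a finite constant $C$ such that*

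$$\sum_{i\in I}h_i(y_i)\le C\sup_{A+\epsilon B}\sum_{i\in I}h_i$$

*for all convex functions $h_i:X\to[0,+\infty]$.*

*Proof.* Fix $L>\|y\|_W$, and consider the compact space $\Omega=(LB,w^*)\times\{\pm1\}^I$, with points $(z,s)$. For finite $J\subset I$, the Radon probability measures $\mu$ on $\Omega$ satisfying

$$\langle y_i,u\rangle=\int s_i\langle z,u\rangle\,d\mu\qquad(i\in J,\ u\in Y)$$

form a weakly* compact set, which is nonempty by Lemma 2.1. By the finite intersection property, one measure $\mu$ satisfies these equalities for all $i\in I$. Define $S:Y\to L^\infty(\mu)$ by $Su(z,s)=\langle z,u\rangle$, and let $T:L^1(\mu)\to X$ be the restriction of $S^*$. Then $y_i=Ts_i$.

Take $\pi$ from Lemma 4.2 with $\delta=\epsilon/5$. Let $\bar s_i$ be the conditional expectation of $s_i$ given $\pi$, and put

$$g_i=s_i-\bar s_i,\qquad p_i=T\bar s_i,\qquad c_E=T1_E/\mu(E)\quad(E\in\pi).$$

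The points $p_i$ form a bounded subset of the finite-dimensional span of the $c_E$. Cover this subset by finitely many polytopes of diameter at most $\delta$, each of which meets it. Let $Q$ be the finite set of their vertices.

Now fix a finite set $J\subset I$. Let $\Sigma$ be the finite algebra generated by $\pi$ and the $s_i$, $i\in J$. Put $Z=T1_D/\mu(D)$ on each atom $D$ of $\Sigma$ of positive measure, and disregard the null atoms. Then $Tg=\int gZ\,d\mu$ for every $\Sigma$-measurable $g$. Choose independent points $\omega_E$ with laws $\mu(\cdot\mid E)$, one in each cell of $\pi$, and set

$$V=2\sum_{E\in\pi}\mu(E)\big(Z(\omega_E)-c_E\big),\qquad\rho_i=\prod_{E\in\pi}\Big(1+\frac{g_i(\omega_E)}2\Big)\quad(i\in J).$$

These random variables take finitely many values.

For $u\in Y$, both $\langle Z(\omega_E),u\rangle$ and $\langle c_E,u\rangle$ are averages of $Su$ over subsets of $E$. The choice of $\pi$ therefore gives $\|V\|\le2\delta$. Also, $|g_i|\le2$ and $g_i$ has mean zero on every cell. By independence,

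$$0\le\rho_i\le2^{|\pi|},\qquad\mathbb E\rho_i=1,\qquad\mathbb E[\rho_iV]=\sum_{E\in\pi}\int_Eg_iZ\,d\mu=Tg_i=y_i-p_i.$$

In particular, $\|y_i-p_i\|\le2\delta$. Since $J$ is arbitrary, this holds for all $i\in I$. Since $\epsilon$ is arbitrary, $A$ is totally bounded.

Write $p_i=\sum_{q\in Q}\lambda_{iq}q$ as a convex combination. For $i\in J$ we then have $y_i=\sum_q\lambda_{iq}\mathbb E[\rho_i(q+V)]$, and so

$$h_i(y_i)\le2^{|\pi|}\sum_{q\in Q}\mathbb E\,h_i(q+V).$$

All the points $q+V$ lie in $A+5\delta B=A+\epsilon B$. Summing over $J$ gives the estimate with $C=2^{|\pi|}|Q|$, which does not depend on $J$. □

We can now prove the main result on convergence.

**Theorem 4.4.** *Let $X$ and $Y$ be Banach spaces.*

(i) *$Y^*$ has the decoupling property if and only if $Y$ does not contain $\ell^1$.*

(ii) *If $X$ contains $c_0$ or $L^1[0,1]$, it does not have the decoupling property.*

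(iii) *$X$ and all its quotients have the decoupling property if and only if $X^*$ does not contain $\ell^1$.*

*Proof.* We begin with the positive assertions. Let $f_i$, $U$, and $y$ be as in Definition 4.1. Put $A=\{y_i:i\in I\}$, and take $h_i$ and $h$ from Lemma 2.2. It suffices to show that $\sum_ih_i(y_i)<+\infty$.

Suppose that the space is $Y^*$, where $Y$ does not contain $\ell^1$. By Lemma 4.3, the closure of $A$ is a compact subset of $U$. As $h$ is continuous on $U$, it is bounded on $A+\epsilon'B$ for some $\epsilon'>0$. The estimate of Lemma 4.3 gives the conclusion.

Suppose next that $X^*$ does not contain $\ell^1$. By (A2), Lemma 4.3 applies to $y$ regarded as a family in $X^{**}$. So $A$ is again relatively compact, and $h\le m$ on $A+\epsilon'B$ for some finite $m$ and some $\epsilon'>0$. Choose $a_i\in\partial h_i(y_i)$ and put

$$k_i(\xi)=\big(h_i(y_i)+\langle\xi-y_i,a_i\rangle\big)^+,\qquad\xi\in X^{**}.$$

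These convex functions are weakly* continuous, and $k_i\le h_i$ on $X$. By Goldstine's theorem, $\sum_ik_i\le m$ on $A+\epsilon'B_{X^{**}}$. Lemma 4.3 now gives $\sum_ih_i(y_i)=\sum_ik_i(y_i)<+\infty$. The same argument covers every quotient of $X$, since its dual is a subspace of $X^*$.

For the negative assertions, suppose that there are a bounded operator $T:L^1[0,1]\to X$ and a bounded sequence $(a_n)\subset X^*$ biorthogonal to $y_n=Tr_n$. Then $y\in W$ by (A1)–(A3). After rescaling, $\|a_n\|\le1/2$. Apply Lemma 2.3 with $\alpha=0$ and $\beta=1/2$. It gives a family satisfying (H) on $U=\operatorname{co}\{y_n\}+\operatorname{int}B$, with $h_n(y_n)=1/2$ for all $n$. Hence the decoupling property fails.

If $X$ contains $L^1[0,1]$, take $T$ to be the embedding. If $X$ contains $c_0$, take $Tg=(\int gr_n)_n$. In both cases the Hahn–Banach theorem provides the $a_n$, which proves (ii).

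If $(u_n)\subset Y$ is equivalent to the unit vector basis of $\ell^1$, the injectivity of $L^\infty[0,1]$ gives an operator $S:Y\to L^\infty[0,1]$ with $Su_n=r_n$. Take $T=S^*|_{L^1}$ and $a_n=u_n\in Y^{**}$. This completes (i).

Finally, suppose that $X^*$ contains $\ell^1$. If $X$ also contains $\ell^1$, let $N$ be the kernel of a surjective operator from this copy onto $c_0$. Then $X/N$ contains $c_0$. Otherwise, by (C5), the copy of $\ell^1$ in $X^*$ contains a normalized weakly* null sequence. This sequence has no norm convergent subsequence. By Schur's theorem and Rosenthal's theorem [16], it has a subsequence $(a_n)$ equivalent to the basis of $\ell^1$. The operator $x\mapsto(\langle a_n,x\rangle)_n$ maps $X$ onto $c_0$, because its adjoint is bounded below. In either case, (ii) applies to a quotient of $X$, which completes (iii). □

Thus reflexive spaces and separable duals, including $\ell^1$, have the decoupling property. So do spaces of nontrivial type: none of their quotients contains $c_0$, so by the last paragraph their duals do not contain $\ell^1$. The spaces $c_0$, $\ell^\infty$, $C[0,1]$, and $L^1[0,1]$ do not have it. In $\ell^1$ the sums in Definition 4.1 always converge, although $\gamma_{\ell^1}(L)=+\infty$ for $L>1$.

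The counterexamples above use families that are not relatively compact. The following example shows that compactness is not enough, and that the decoupling property does not pass to subspaces. Its construction is modeled on the pushouts of Bourgain and Pisier [2].

*Example 4.5.* Let $I$ be the disjoint union of sets $I_m$, $m\ge1$, with $|I_m|=64^m$, and let $(r_i)_{i\in I}$ be independent signs. Let $E_n\subset L^1$ be the space of functions of the $r_i$, $i\in I_1\cup\dots\cup I_n$. Let $R_n\subset E_n$ be the linear span of these signs, and let $P_n$ be the conditional expectation onto $E_n$.

Let $\widetilde X$ be the $\ell^1$-sum of the finite-dimensional spaces $E_n\oplus_1(E_n/R_n)$. It is a separable dual, so it has the decoupling property. For a finitely supported sequence $g=(g_n)$ with $g_n\in E_n$, put $\bar g=\sum_ng_n$ and

$$\Psi g=\big(4^{-n}P_n\bar g,\ g_n+R_n\big)_n\in\widetilde X.$$

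Then $\|\Psi g\|\le\frac43\sum_n\|g_n\|_1$. Let $X$ be the closure of the range of $\Psi$.

For $i\in I_m$, put $y_i=(4^{-n}P_nr_i,0)_n$, so that $\|y_i\|=4^{1-m}/3$. For every $n\ge m$, this vector is the image under $\Psi$ of the sequence whose only nonzero entry is $r_i$ in position $n$. By (A1)–(A3), $y$ has $W$-norm at most $4/3$ as a family in $X$.

For $i\in I_m$, define $a_i\in X^*$ by $\langle a_i,x\rangle=4^m\mathbb E[r_ix_m]$, where $x_m$ is the $E_m$-component of $x$. Then $\langle a_i,\Psi g\rangle=\mathbb E[r_i\bar g]$. Set

$$f_i=64^{-m}\big(\langle a_i,\cdot\rangle-\tfrac12\big)^+.$$

Each block $I_m$ contributes $1/2$ to $\sum_if_i(y_i)$, so this sum diverges.

Nevertheless $f$ is finite on all of $X$. If $\|\Psi g\|\le1/2$, the quotient components show that $\bar g=\sum_ic_ir_i+u$, with a finite sum and $\|u\|_1\le1/2$. The $E_m$-component then gives

$$\Big\|P_m\sum_ic_ir_i\Big\|_1\le\frac{4^m}2+\frac12\le4^m.$$

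By (C1) and the Cauchy–Schwarz inequality, $\sum_{i\in I_m}|c_i|\le\sqrt2\cdot32^m$. Since $\langle a_i,\Psi g\rangle\le|c_i|+1/2$, we get $f(\Psi g)\le\sqrt2$. By lower semicontinuity, $f\le\sqrt2$ on the open ball of radius $1/2$ in $X$. Every $x\in X$ is the sum of a point of this ball and a vector $\Psi g$, and only finitely many $a_i$ are nonzero at $\Psi g$. Hence $f(x)<+\infty$.

## 5. Mackey continuity and stability

In this section (H) holds with $U=X$. Norm continuity of $F$ provides multipliers in the norm dual of $W$, which can be larger than $\widehat W$. To obtain multipliers in $\widehat W$ we use the Mackey topology $\tau(W,\widehat W)$. This is the topology of uniform convergence on the absolutely convex $\sigma(\widehat W,W)$-compact sets.

**Theorem 5.1.** *Assume* (H) *with $U=X$. The following are equivalent:*

(i) *$F$ is finite on $X\times W$;*

(ii) *$F(0,\cdot)$ is finite and $\tau(W,\widehat W)$-continuous on $W$;*

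(iii) *$F(0,\cdot)$ is finite on a $\tau(W,\widehat W)$-neighborhood of zero.*

*These conditions hold if $X$ has the decoupling property. They also hold, in any Banach space, if $f$ is bounded on bounded sets.*

*Proof.* In the two cases named last, (i) follows from Definition 4.1 and from Theorem 3.2(ii), respectively. For the equivalences, Lemma 2.2 allows us to assume that $f_i\ge0=f_i(0)$. Then also $f_i^*\ge0=f_i^*(0)$.

Assume (i), and put

$$K=\Big\{a\in(X^*)^I:\sum_if_i^*(a_i)\le1\Big\}.$$

Each set $\{f_i^*\le1\}$ is weakly* compact, because $f_i$ is continuous. So the convex set $K$ is compact in the product of the weak* topologies. For $a\in K$, $y\in W$, $t>0$, and finite $J\subset I$, the Fenchel–Young inequality gives

$$\sum_{i\notin J}|\langle a_i,y_i\rangle|\le\frac1t\Big(1+\sum_{i\notin J}\big(f_i(ty_i)+f_i(-ty_i)\big)\Big).$$

By (i), the right-hand side can be made arbitrarily small by choosing first $t$ and then $J$. Taking constant families $y$ shows that $K\subset\widehat W$. For general $y$, the estimate shows that $a\mapsto\langle a,y\rangle$ is a uniform limit of continuous functions on $K$. Hence $K$ is $\sigma(\widehat W,W)$-compact, and so is the absolutely convex set $K-K\supset K$. It follows that

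$$K^\circ=\{y\in W:\langle a,y\rangle\le1\text{ for all }a\in K\}$$

is a Mackey neighborhood of zero.

Let $y\in K^\circ$, and let $a$ be finitely supported with $c=\sum_if_i^*(a_i)<+\infty$. Then $a/\max\{1,c\}\in K$, so $\langle a,y\rangle-c\le1$. Taking the supremum over such $a$ and using $f_i=f_i^{**}$, we get $F(0,y)\le1$. A finite convex function that is bounded above on a neighborhood of one point is continuous everywhere. This proves (ii).

Clearly (ii) implies (iii). Assume (iii), and let $y\in W$. For finite $J$, let $y^J$ be obtained from $y$ by replacing the terms indexed by $J$ with zero. The net $(y^J)$ tends to zero for $\sigma(W,\widehat W)$. Convex sets have the same weak and Mackey closures, so some convex combination $w$ of the $y^J$ satisfies $F(0,w)<+\infty$. The families $w$ and $y$ differ in finitely many terms, and all the $f_i$ are finite. Hence $F(0,y)<+\infty$. Since $W$ contains the constant families, (i) follows. □

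Let $v(y)$ denote the optimal value of $(P_y)$.

**Corollary 5.2.** *Assume* (H) *with $U=X$, and suppose that $v(0)>-\infty$. Suppose also that $X$ has the decoupling property, or that $f$ is bounded on bounded sets. Then $v$ is finite and Mackey continuous on $W$, and for every $y\in W$,*

$$v(y)=\max\Big\{\sum_{i\in I}\big(\langle a_i,y_i\rangle-f_i^*(a_i)\big):\ a\in\widehat W,\ \sum_{i\in I}a_i=\bar x^*\text{ weakly*}\Big\}.\tag{5.1}$$

*The maximizers form a $\sigma(\widehat W,W)$-compact set. For every $w\in W$, the directional derivative $v'(y;w)$ is the maximum of $\langle a,w\rangle$ over this set.*

*Proof.* The function $v$ is convex, and $v\le F(0,\cdot)<+\infty$. Since $v(0)>-\infty$, it is finite everywhere. By Theorem 5.1 it is locally bounded above for the Mackey topology, and hence continuous. Its subdifferential $\partial v(y)\subset\widehat W$ is therefore nonempty and $\sigma(\widehat W,W)$-compact, with support function $v'(y;\cdot)$ [20, Theorem 2.4.9]. Thus $v(y)=\max_a(\langle a,y\rangle-v^*(a))$, and the maximizers are the elements of $\partial v(y)$.

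Finally, $v^*(a)=F^*(\bar x^*,a)$. By [11, Lemma 3.2], which applies because $f$ is finite, this equals $\sum_if_i^*(a_i)$ if $\sum_ia_i=\bar x^*$, and $+\infty$ otherwise. □

For $y=0$, (5.1) is the stability of the unperturbed problem. It is obtained in [11, Corollary 5.5] under hypotheses that include $\operatorname{dom}f^*=\partial f(X)$, and for countable $I$ it follows from [3, Theorem 2]. What is new is that assumptions on the unperturbed sum give stability and the sensitivity formula throughout $W$. Our last example shows that (H) alone does not suffice.

*Example 5.3.* Let $X=c_0$, $\bar x^*=0$, and $f_n(x)=(x_n-\frac12)^+$ for $n\in\mathbb N$. Then (H) holds with $U=X$, and $v(0)=0$. The unit vectors $y_n=e_n$ form an element of $W$, as in the proof of Theorem 4.4(ii). For every $x\in c_0$ we have $f_n(x+e_n)\to1/2$, so $v(y)=+\infty$.

On the other hand, $\operatorname{dom}f_n^*$ is the segment joining zero to the $n$th coordinate functional. The only feasible family in (5.1) with a finite objective value is therefore $a=0$. The right-hand side of (5.1) is zero, and the duality gap of $(P_y)$ is infinite.

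## REFERENCES

[1] J. L. Arregui and O. Blasco, *(p,q)-summing sequences*, J. Math. Anal. Appl., 274 (2002), pp. 812–827.

[2] J. Bourgain and G. Pisier, *A construction of $\mathcal L_\infty$-spaces and related Banach spaces*, Bol. Soc. Brasil. Mat., 14 (1983), pp. 109–123.

[3] R. Correa, A. Hantoute, and P. Pérez-Aros, *Characterizations of the subdifferential of convex integral functions under qualification conditions*, J. Funct. Anal., 277 (2019), pp. 227–254. Theorem numbers refer to arXiv:1804.10705.

[4] N. Ghoussoub, G. Godefroy, B. Maurey, and W. Schachermayer, *Some topological and geometrical structures in Banach spaces*, Mem. Amer. Math. Soc., 70 (1987), no. 378.

[5] J. Hagler and W. B. Johnson, *On Banach spaces whose dual balls are not weak\* sequentially compact*, Israel J. Math., 28 (1977), pp. 325–330.

[6] A. Hantoute, A. Y. Kruger, and M. A. López, *Optimality conditions and subdifferential calculus for infinite sums of functions*, arXiv:2409.00573, 2024.

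[7] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[8] H. Huang and B. A. Slomka, *Approximations of convex bodies by measure-generated sets*, arXiv:1706.07112, 2017.

[9] C. G. Khatri, *On certain inequalities for normal distributions and their applications to simultaneous confidence bounds*, Ann. Math. Statist., 38 (1967), pp. 1853–1867.

[10] G. Y. Li and K. F. Ng, *On extension of Fenchel duality and its application*, SIAM J. Optim., 19 (2008), pp. 1489–1509.

[11] D. T. Luc and M. Volle, *Duality for optimization problems with infinite sums*, SIAM J. Optim., 29 (2019), https://doi.org/10.1137/18M117950X.

[12] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math., 58 (1976), pp. 45–90.

[13] I. Pinelis, *Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition*, Ann. Statist., 22 (1994), pp. 357–368.

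[14] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5, École Polytechnique, Palaiseau.

[15] R. T. Rockafellar, *Integrals which are convex functionals, II*, Pacific J. Math., 39 (1971), pp. 439–469.

[16] H. P. Rosenthal, *A characterization of Banach spaces containing $\ell^1$*, Proc. Natl. Acad. Sci. USA, 71 (1974), pp. 2411–2413.

[17] S. J. Szarek, *On the best constants in the Khinchin inequality*, Studia Math., 58 (1976), pp. 197–208.

[18] C. Vallée and C. Zălinescu, *Series of convex functions: Subdifferential, conjugate and applications to entropy minimization*, J. Convex Anal., 23 (2016), pp. 1137–1160. Numbering refers to arXiv:1506.01216.

[19] R. van Handel, *The universal Glivenko–Cantelli property*, Probab. Theory Related Fields, 155 (2013), pp. 911–934.

[20] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.

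[21] X. Y. Zheng, *A series of convex functions on a Banach space*, Acta Math. Sin. (Engl. Ser.), 14 (1998), pp. 77–84.
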